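# Adaptive Boost by Majority with Constant Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a boosting algorithm that is told the target error $\epsilon$ and nothing about the weak learner. Let $T^*(\gamma,\epsilon)$ be the number of calls that boost by majority makes when it knows that every weak hypothesis will have correlation at least $\gamma$. This number is optimal. For all $\gamma$ and $\epsilon$, our algorithm reaches training error at most $\epsilon$ within $T^*(\gamma,\epsilon)+25$ calls.

This replaces the conditional guarantee of Freund's BrownBoost by an unconditional one, with a number of calls that is optimal up to an additive constant. The method is to extend the binomial potential to a real number of votes, and to show that this potential can be rescaled without loss when the weak learner turns out to be worse than expected.

**Keywords:** boosting, boost by majority, BrownBoost, drifting games, incomplete beta function

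## 1. Introduction

Suppose that a weak learner always returns a hypothesis whose correlation with the labels is at least $\gamma$. The boost by majority algorithm (BBM) of Freund (1995) reaches training error $\epsilon$ in $T^*(\gamma,\epsilon)$ calls, and no general boosting algorithm can guarantee fewer. However, BBM must be given $\gamma$. AdaBoost (Freund & Schapire, 1997) does not need $\gamma$, but for small $\gamma$ and $\epsilon$ its bound exceeds $T^*$ by order $\gamma^{-2}\ln\ln(1/\epsilon)$ calls.

Freund (2001) designed BrownBoost to remove $\gamma$ from BBM while keeping $\epsilon$. His main theorem (Theorem 2 there) says that the final hypothesis has error $\epsilon$ *if* the algorithm stops. It does not say whether or when this happens. For a modified algorithm he proves a bound of $\tilde O(\gamma^{-2}\ln^2(1/\epsilon))$ calls.

The continuous-time approach was developed further by Freund and Opper (2002), Freund (2009), and Schapire and Freund (2012, Chapter 14). Schapire (2001) and Wang and Kohn (2022) give optimal and asymptotically optimal strategies for the underlying drifting game when $\gamma$ is known. Long and Servedio (2008) and Luo and Schapire (2014) give algorithms that do not need $\gamma$, with bounds that lose at least a constant factor. To our knowledge, the best published bound for an algorithm that is not given $\gamma$ is still that of AdaBoost.

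We show that not knowing $\gamma$ costs at most 25 calls. The bound is not asymptotic: it holds for every $\gamma\in(0,1)$, every $\epsilon\in(0,1/2)$ and every training set. Our algorithm, Beta-BBM, also benefits from large correlations in early rounds. As in the work of Long and Servedio, its final hypothesis is not a weighted majority vote. It keeps a running score for each instance and occasionally applies a nonlinear change of scale to that score.

Section 2 explains the idea and Section 3 fixes notation. Section 4 presents the algorithm and proves the main theorem. Section 5 compares the result with the lower bound and with AdaBoost. Section 6 treats declining correlations, Section 7 treats generalization, and Section 8 lists open questions. Four analytic lemmas are proved in the Appendix.

## 2. Derivation

This section is informal, and no proof depends on it.

The potential that BBM assigns to an example is the probability that the example ends up misclassified if the remaining votes are independent and have correlation $\gamma$. An instance therefore carries two potentials, one for each possible label.

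We begin optimistically, planning for roughly the correlation of the first hypothesis. When a smaller correlation appears, we change to a plan with more and weaker votes. Each instance then needs a new score, chosen without looking at its label, for which *neither* of its two potentials goes up.

Binomial tails are awkward here because thresholds must be rounded. Gaussian tails rescale perfectly, but they do not obey the recurrence of a discrete vote. The incomplete beta function obeys the recurrence, and we show that it can also be rescaled at no cost.

Two difficulties remain. First, the hypothesis that reveals the smaller correlation was trained on the weights of the old plan. We cannot always discard it, since this may happen in every round. We use it in a shortened step instead. Second, the recurrence breaks down for extreme scores, so we must eventually return to binomial tails. By then a constant fraction of the work has been done, using hypotheses better than any later plan assumes. Each further change of plan therefore saves some rounds, and the saving pays for the rounding.

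## 3. Preliminaries

The training set is $(x_1,y_1),\dots,(x_m,y_m)$ with $y_i\in\{-1,+1\}$. On call $t$ the weak learner receives weights on the examples and returns $h_t:X\to\{-1,+1\}$. The *correlation* $\gamma_t$ is the weighted average of $y_ih_t(x_i)$, and we assume $\gamma_t>0$. The final hypothesis $H:X\to[-1,1]$ is read as a randomized prediction, with error
$$\mathrm{err}(H)=\frac1{2m}\sum_i|y_i-H(x_i)|.$$

Any function $h$ into $[-1,1]$ is the average of $\mathrm{sign}(h-\theta)$ over $\theta$ uniform in $[-1,1]$. So a confidence-rated weak hypothesis can be thresholded without lowering its correlation, and $H$ can be thresholded without raising its training error. We count calls to the weak learner and assume exact real arithmetic.

Let $Q(v)=\frac12(1-\mathrm{erf}\sqrt v)$, the probability that a standard normal variable exceeds $\sqrt{2v}$. Given $0<\epsilon<1/2$, define $c>0$ by $Q(c)=\epsilon$. This is the parameter of BrownBoost.

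We write a correlation as $\tanh\alpha$ with $\alpha>0$, and put
$$p=\frac{1+\tanh\alpha}2,\qquad q=1-p,\qquad \ell(\alpha)=\ln\cosh\alpha=\frac12\ln\frac1{1-\tanh^2\alpha}.$$
Thus $p/q=e^{2\alpha}$. For a *horizon* $\tau>0$, define $\alpha(\tau)$ by $\tau\,\ell(\alpha(\tau))=c$.

The number $T^*(\gamma,\epsilon)$ is the least $T$ for which the majority of $T$ independent votes of correlation $\gamma$, with ties broken at random, errs with probability at most $\epsilon$. It is odd, because $2k$ votes give the same error as $2k-1$.

**The beta potential.** For real $|s|<N$, let $a=(N+s)/2$ and $b=(N-s)/2$. Let $U=\frac12\ln(G_a/G_b)$, where $G_a,G_b$ are independent gamma variables of shapes $a,b$. The density of $U$ is proportional to $e^{su}\cosh^{-N}u$. Define
$$\beta(s,N,\alpha)=\Pr[U<-\alpha]=I_q(a,b),$$
where $I$ is the regularized incomplete beta function. Then $\beta(-s,N,\alpha)=1-I_p(a,b)$. For $a,b>1$, integration by parts gives the standard identities
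$$I_\theta(a,b)=\theta I_\theta(a-1,b)+(1-\theta)I_\theta(a,b-1),\tag{1}$$
$$w(s):=\beta(s-1,N-1,\alpha)-\beta(s+1,N-1,\alpha)=\frac{\Gamma(N-1)}{\Gamma(a)\Gamma(b)}\,q^{a-1}p^{b-1}>0.\tag{2}$$

**The binomial potential.** Let $Z_1,Z_2,\dots$ be independent signs with $\Pr[Z_i=1]=p$, and let $V$ be independent of them and uniform on $[-1,1]$. For an integer $n\ge0$ define
$$\Phi_n(s,\alpha)=\Pr[s+Z_1+\dots+Z_n+V<0].$$
This function decreases strictly from 1 to 0 on $[-n-1,n+1]$ and is constant on either side. It is linear between consecutive points of $\{-n-1,-n+1,\dots,n+1\}$. At the inner points, the beta formula for a binomial tail gives
$$\Phi_n(s,\alpha)=\beta(s,n+1,\alpha),\qquad s=-n+1,-n+3,\dots,n-1.\tag{3}$$
Put $w_n(s)=\Phi_{n-1}(s-1,\alpha)-\Phi_{n-1}(s+1,\alpha)\ge0$. Conditioning on one vote gives
$$\Phi_{n-1}(s+z,\alpha)=\Phi_n(s,\alpha)-\tfrac12w_n(s)(z-\tanh\alpha),\qquad z=\pm1.\tag{4}$$

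## 4. The algorithm

We first state the tools from which the algorithm is built. In Lemmas 1–3 we assume $0<\alpha'\le\alpha$ and write $r=\ell(\alpha)/\ell(\alpha')$. The probabilities $p',q'$ belong to $\alpha'$.

The first lemma says that a change of plan is free.

**Lemma 1.** *If $|s|<N$, there is an $s'$ with $|s'|\le r|s|$ such that*
$$\beta(ys',rN,\alpha')\le\beta(ys,N,\alpha)\qquad\text{for both } y=\pm1.$$

**Proof:** In Appendix A. □

We denote the smallest such $s'$ by $\mathrm{Rescale}(s;N,\alpha,\alpha')$. The second lemma describes a step that uses the weights for $\alpha$ but is only assured of correlation $\tanh\alpha'$.

**Lemma 2.** *Let $\mu>1$ and $|s|\le N-2\mu$. Define $\tilde\alpha$ by $\ell(\tilde\alpha)=r^{1/(\mu-1)}\ell(\alpha)$. Then for $z=\pm1$,*
$$\beta(s+z,N-1,\tilde\alpha)\le\beta(s,N,\alpha)-\frac q{2q'}\,w(s)\,(z-\tanh\alpha').$$

**Proof:** In Appendix B. □

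The third lemma returns to a whole number of votes.

**Lemma 3.** *Let $(A,B)$ be either $(\beta(s,N,\alpha),\beta(-s,N,\alpha))$ or, for a positive integer $N$, $(\Phi_{N-1}(s,\alpha),\Phi_{N-1}(-s,\alpha))$. Let $n\ge rN+1$ be an integer. Then the unique $s'\in[-n-1,n+1]$ with $\Phi_n(s',\alpha')=A$ satisfies $\Phi_n(-s',\alpha')\le B$.*

**Proof:** In Appendix C. □

The last lemma is Wallace's (1959) bound for Student's distribution, in our notation.

**Lemma 4.** *For $N>1/2$, $\;Q(N\ell(\alpha))\le\beta(0,N,\alpha)\le Q((N-\frac12)\ell(\alpha))$.*

**Proof:** In Appendix D. □

Beta-BBM is given in figure 1. It maintains an integer horizon $\tau$ and a score $s(x)$ for every instance. In Phase I, $N$ is the parameter of the beta potential and $\mu$ keeps the scores away from $\pm N$. In Phase II, the function $A$ is a checkpoint and $\lambda$ is the fraction of the work that remains at the checkpoint.

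---

**Input:** a training set, a weak learner, and $0<\epsilon<1/2$.

**Notation:** $\alpha$ stands for $\alpha(\tau)$, and $t$ is the number of calls so far. Let $\sigma_t$ be the least positive even integer with $\tanh\alpha(\sigma_t)\le\min(\gamma_1,\dots,\gamma_t)$. Call $t$ *fails* if $\sigma_t>\tau$.

**Initialize:** Get $h_1$ using uniform weights. Set $\tau=\sigma_1+16$, $N=\tau-\frac12$, $\mu=(N-1)/2$ and $s(x)=h_1(x)$.

**Phase I. While** $N>7\tau/9$:

1. Get $h_t$ using the weights $w(y_is(x_i))$.
2. Let $\tau'=\sigma_t+16$ if the call fails, and $\tau'=\tau$ otherwise. Put $\alpha'=\alpha(\tau')$ and
$$r=\frac{\tau'}\tau,\qquad C=\frac{N-1}{\mu-1},\qquad \xi=(\mu-1)\big(r^{1/(\mu-1)}-1\big).$$
3. If $(2C-1)\xi\le1$, *use* $h_t$. With $\tilde\alpha$ as in Lemma 2, set
$$s(x)\leftarrow\mathrm{Rescale}(s(x)+h_t(x);N-1,\tilde\alpha,\alpha'),\qquad (N,\mu)\leftarrow r^{\mu/(\mu-1)}(N-1,\mu-1).$$
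Otherwise *discard* $h_t$, and set
$$s(x)\leftarrow\mathrm{Rescale}(s(x);N,\alpha,\alpha'),\qquad (N,\mu)\leftarrow r(N,\mu).$$
4. Set $\tau\leftarrow\tau'$.

**Set** $A(x)=\beta(s(x),N,\alpha)$ and $\lambda=N/\tau$.

**Phase II. Do for** epochs $j=0,1,2,\dots$:

5. Set $n=\lceil\lambda\tau\rceil+1$, and let $s(x)\in[-n-1,n+1]$ solve $\Phi_n(s(x),\alpha)=A(x)$.
6. Get $h_t$ using the weights $w_n(y_is(x_i))$, or uniform weights if these all vanish. If the call fails, go to step 7. Otherwise set $s(x)\leftarrow s(x)+h_t(x)$ and $n\leftarrow n-1$. If $n>0$, repeat step 6. If $n=0$, **stop and output** $H(x)=\max(-1,\min(1,s(x)))$.
7. If $n+1<\lambda\tau$, set $A(x)\leftarrow\Phi_n(s(x),\alpha)$ and $\lambda\leftarrow(n+1)/\tau$. In either case, then set $\tau\leftarrow\sigma_t+16+(j+1)$.

---

*Figure 1.* Algorithm Beta-BBM.

The following is our main result.

**Theorem 5.** *Let $0<\epsilon<1/2$. Any hypothesis output by Beta-BBM satisfies $\mathrm{err}(H)\le\epsilon$, that is,*
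$$\frac1m\sum_{i=1}^m|y_i-H(x_i)|\le1-\mathrm{erf}\sqrt c.$$
*Moreover, for every $\gamma\in(0,1)$, if all the correlations it receives are at least $\gamma$, then Beta-BBM stops after at most $T^*(\gamma,\epsilon)+25$ calls.*

**Proof:** We first analyze the parameters of Phase I, then bound the error, and finally count the calls.

*The parameters of Phase I.* Put $P=\tau-N$ and $D=\tau/2-\mu$. We claim that after every call of this phase
$$\mu>0,\qquad |s(x)|\le N-2\mu\ \text{ for all } x,\qquad D\le2P,\tag{5}$$
and that each iteration increases $P$ by at least $\min(1,P/4)$. After the first call, $P=1/2$ and $D=3/4$, and (5) holds.

An iteration starts only if $P<2\tau/9$. Since $\tau\ge18$, (5) then gives
$$\mu\ge\tau/2-2P>\tau/18\ge1.\tag{6}$$
So the weights and the updates are well defined. We have $|s(x)+h_t(x)|\le(N-1)-2(\mu-1)$ and $\ell(\tilde\alpha)/\ell(\alpha')=r^{\mu/(\mu-1)}$. By Lemma 1, both branches of step 3 therefore preserve the first two parts of (5).

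If $h_t$ is discarded, $P$ and $D$ are multiplied by $r$. If it is used, their new values are
$$P'=r(P+1-C\xi),\qquad D'=r(D+1-\xi).\tag{7}$$
The test in step 3 is equivalent to $1-\xi\le2(1-C\xi)$, so $D'\le2P'$. Since $C\ge1$, the test also implies $C\xi\le1$. Hence $P'\ge rP$ in both branches.

Write $\rho=r-1$. If $\rho\ge\min(1/4,1/P)$, the claimed increase of $P$ follows from $P'\ge rP$. If $\rho=0$, then $h_t$ is used and $P'=P+1$.

In the remaining case $0<\rho<\min(1/4,1/P)$, and the call has failed. Both $\tau$ and $\sigma_t$ are even, so $\rho\tau=\tau'-\tau\ge18$. Thus $\tau>72$ and $P<\tau/18$, which give $8P+3\le\tau/2$. Therefore
$$5(\mu-1)\ge5\tau/2-10P-5\ge2(\tau-P-1)=2(N-1).$$
It follows that $C\le5/2$ and $\mu>2$. Bernoulli's inequality gives $\xi\le\rho<1/4$, so $h_t$ is used. By (7),
$$P'-P\ge\rho P+1-C\xi\ge1-\rho(4-P)\ge\min(1,P/4).$$
This proves the claim.

Consider the sequence with $P_1=1/2$ and $P_{t+1}=P_t+\min(1,P_t/4)$. It is a lower bound on $P$ after call $t$. It satisfies $P_{11}=\frac12(5/4)^{10}>4$, and its increments are at most 1 before that term and equal to 1 afterwards. Hence $P_t\ge t-7$ for all $t$, and after every call of Phase I
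$$t+N\le\tau+7.\tag{8}$$

*The error.* The potential of example $i$ is $\beta(y_is(x_i),N,\alpha)$ in Phase I and $\Phi_n(y_is(x_i),\alpha)$ in Phase II. We show that the average potential never exceeds $\epsilon$.

For the initial horizon, Lemma 4 gives $\beta(0,\tau+\frac12,\alpha)\le Q(c)=\epsilon$. Apply Lemma 2 with $s=0$, $\alpha'=\alpha$, parameter $\tau+\frac12$ and $z=y_ih_1(x_i)$, and average over $i$. Since $\gamma_1\ge\tanh\alpha$, the average potential after initialization is at most $\epsilon$.

In an iteration of Phase I we have $\tau'\ge\sigma_t$, so $\gamma_t\ge\tanh\alpha'$. This means that
$$\sum_iw(y_is(x_i))\,\big(y_ih_t(x_i)-\tanh\alpha'\big)\ge0.$$
If $h_t$ is used, Lemma 2 summed over the examples, followed by Lemma 1, shows that the average potential does not increase. If $h_t$ is discarded, Lemma 1 alone shows this.

A checkpoint taken at horizon $\tau_0$ records the first coordinate of a pair of the form in Lemma 3, with $N=\lambda\tau_0$. The two coordinates are the potentials of the instance under the labels $+1$ and $-1$. At a horizon $\tau\ge\tau_0$ we have $r=\tau/\tau_0$ and $rN=\lambda\tau$. By Lemma 3, step 5 gives every example a potential no larger than the one it had at the checkpoint.

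A call in step 6 that does not fail has $\gamma_t\ge\tanh\alpha$, so by (4) it does not increase the average potential. When the algorithm stops, the potential of example $i$ is $\Phi_0(y_is(x_i),\alpha)=|y_i-H(x_i)|/2$. Hence $\mathrm{err}(H)\le\epsilon$.

*The number of calls.* In Phase II, $\lambda$ never increases, so $\lambda\le7/9$. We claim that at the start of epoch $j$
$$t+\lceil\lambda\tau\rceil\le\tau+7-j.\tag{9}$$
For $j=0$ this follows from (8), because $t$ and $\tau$ are integers.

Suppose that epoch $j$ fails on its $k$th call, and let $t'=t+k$, $\lambda'$ and $\tau'$ be the values after step 7. In that step $n+1=\lceil\lambda\tau\rceil+3-k$, so
$$t'+\lambda'\tau\le t+\lceil\lambda\tau\rceil+3\le\tau+10-j.\tag{10}$$
The failure gives $\sigma_{t'}\ge\tau+1$, so $\tau'-\tau\ge18+j$. Hence
$$\lambda'(\tau'-\tau)\le\tfrac79(\tau'-\tau)\le\tau'-\tau-4.$$
Adding this to (10) and rounding up proves (9) for $j+1$.

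Now suppose that all correlations are at least $\gamma=\tanh\alpha_0$. By Lemma 4 and (3),
$$Q\big((T^*+1)\ell(\alpha_0)\big)\le\beta(0,T^*+1,\alpha_0)=\Phi_{T^*}(0,\alpha_0)\le\epsilon=Q(c).$$
Thus $(T^*+1)\ell(\alpha_0)\ge c$. As $T^*+1$ is even, $\sigma_t\le T^*+1$ for all $t$.

In Phase I we therefore have $\tau\le T^*+17$, and (8) gives $t\le T^*+24$. In epoch $j$ we have $\tau\le T^*+17+j$. The epoch makes at most $\lceil\lambda\tau\rceil+1$ calls, so by (9) each of them has index at most
$$\tau+8-j\le T^*+25.$$
Every iteration and every epoch makes at least one call, so the algorithm stops within this many calls. □

## 5. Beta-BBM is optimal up to an additive constant

The optimality of BBM is due to Freund (1995); see also Schapire and Freund (2012, Chapter 13). Since our output is not a majority vote, we include a short proof of a version that allows any combining rule.

**Proposition 6.** *Let $\delta_1,\dots,\delta_T\in(0,1)$. Let $\epsilon_0$ be the least probability of error in guessing a uniformly random label from $T$ conditionally independent votes with these correlations. Take $m$ distinct instances, half of each label. There is a weak learner with $\gamma_t\ge\delta_t$ such that, whatever weights it is given, every $H$ that is a function of $h_1(x),\dots,h_T(x)$ has $\mathrm{err}(H)\ge\epsilon_0-T2^T/m$.*

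**Proof:** On call $t$ put $q=(1-\delta_t)/2$. Group the examples by their label and their earlier votes, and sort each group by decreasing weight. Let $h_t$ err on the $i$th member of a group exactly when $\lfloor iq\rfloor>\lfloor(i-1)q\rfloor$. At most a fraction $q$ of every prefix is wrong, so summation by parts bounds the weighted error by $q$.

Each group splits in the proportions $q:1-q$ up to an error of less than one example. After $T$ calls, each group size is therefore within $T$ of its expected size under independent votes. On each of the $2^T$ vote patterns, $H$ pays at least the size of the smaller of the two label groups. Summing over the patterns gives the bound. □

With all $\delta_t=\gamma$ and $T<T^*(\gamma,\epsilon)$ we have $\epsilon_0>\epsilon$. So for large $m$ even an algorithm that knows $\gamma$ needs $T^*$ calls. Fewer calls can suffice under additional assumptions on the hypothesis or concept class (Alon et al., 2021; Prairie & Tan, 2026).

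To compare with AdaBoost, write $\ell=\frac12\ln\frac1{1-\gamma^2}$. Lemma 4 gives $c/\ell-1\le T^*<c/\ell+3/2$. The bound for AdaBoost is $\ln(1/\epsilon)/\ell$ calls, or $\ln(1/(2\epsilon))/\ell$ with a randomized output, whereas
$$c=\ln\frac1\epsilon-\frac12\ln\Big(4\pi\ln\frac1\epsilon\Big)+o(1)\qquad(\epsilon\to0).$$
For $\gamma=\epsilon=0.01$, the two AdaBoost bounds are about 92,000 and 78,000 calls. BBM needs 54,117, and Beta-BBM needs at most 54,142.

## 6. Declining correlations

In practice the correlations tend to decline as boosting proceeds. The same algorithm makes use of the better early hypotheses.

**Theorem 7.** *There is an absolute constant $K$ with the following property. Suppose that $\gamma_t\ge\delta_t$ for a sequence $1>\delta_1\ge\delta_2\ge\dots>0$ unknown to the algorithm. Put $\ell_t=\frac12\ln\frac1{1-\delta_t^2}$ and assume $\ell_1\le c/36$. If Beta-BBM makes at least $T$ calls, then*
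$$\sum_{t=1}^T\ell_t\le c+K\sqrt{c\,\ell_1}.$$

**Proof:** In Appendix E. □

The leading term $c$ cannot be lowered. To see this, fix $\epsilon$, let $\delta_1\to0$ and let $\sum_t\ell_t\to c'\in(0,c)$. The best rule for independent votes weights vote $t$ by $\operatorname{artanh}\delta_t$. Its margin is a sum of uniformly small independent terms, with mean and variance both tending to $2c'$. By the central limit theorem, the quantity $\epsilon_0$ of Proposition 6 tends to $Q(c')>\epsilon$.

In place of $c$, AdaBoost's bound has $\ln(1/\epsilon)$, and Theorem 3 of Freund (2001) has a quantity of order $c^2$. Those two results also credit correlations that rise after having fallen. Ours credits only the running minimum.

## 7. The generalization error of Beta-BBM

Fix $\epsilon$ and $\gamma$, and suppose that all correlations are at least $\gamma$. The rule by which Beta-BBM combines its weak hypotheses depends on the data only through $\sigma_1,\sigma_2,\dots$. This is a nondecreasing sequence of at most $T^*+25$ positive integers, each at most $T^*+1$. So there are only $2^{O(T^*)}$ possible combining rules.

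Suppose that the weak hypotheses come from a class of VC dimension $d$, where $1\le d\le m$. By Sauer's lemma, the possible outputs have at most $2^{O(T^*)}(em/d)^{d(T^*+25)}$ restrictions to any $m$ points. For an independent sample, the standard symmetrization bound then gives, with probability at least $1-\eta$, a generalization error of at most
$$\epsilon+O\Bigg(\sqrt{\frac{d\,T^*\ln(em/d)+\ln(1/\eta)}m}\Bigg).$$
The same argument gives a bound of the same order for BBM.

## 8. Conclusions and future work

Once the target error is fixed, advance knowledge of the weak learner's correlation is worth at most 25 calls. We have not optimized this constant, and we do not know whether it can be reduced to zero.

We also do not know whether a constant overhead is possible with a weighted majority vote as output, or whether one algorithm can combine a constant overhead with a version of Theorem 7 for non-monotone sequences.

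## Appendix

### A. Proof of Lemma 1

We may assume $r>1$ and, by symmetry, $s\ge0$. We use a change of variable of the kind used by Wallace (1959). For $u\ge0$ define $\varphi(u)\ge0$ by $\ell(\varphi(u))=\ell(u)/r$, so that $\varphi(\alpha)=\alpha'$. With $\eta=e^{-2\ell(u)/r}$,
$$\big(r\varphi'(u)\big)^2=\frac{\tanh^2u}{\tanh^2\varphi(u)}=\frac{1-\eta^r}{1-\eta}.$$
The right side increases with $\eta$, because $\eta^r$ is convex. Hence $\varphi'(u)$ decreases to $1/r$ as $u$ increases, and so does $\varphi(u)/u$. The decreasing function $J(u)=\varphi'(u)/\varphi'(\alpha)$ is at least 1 for $u\le\alpha$ and at most 1 for $u\ge\alpha$.

Let $g(u)=\cosh^{-N}u$ and
$$S_\pm=\int_\alpha^\infty e^{\pm su}g(u)\,du,\qquad S_0=\int_0^\alpha2\cosh(su)\,g(u)\,du.$$
Then $\beta(\pm s,N,\alpha)=S_\mp/(S_-+S_0+S_+)$. For $0\le s'\le rs$, define $S'_\pm$ and $S_0'$ by replacing $su$ with $s'\varphi(u)$ and $g$ with $gJ$. Since $\cosh^{-rN}\varphi(u)=g(u)$, the change of variable gives
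$$\beta(\pm s',rN,\alpha')=S'_\mp/(S'_-+S'_0+S'_+).$$
It therefore suffices to find $s'$ with
$$S'_+/S_+=S'_-/S_-\le1\qquad\text{and}\qquad S_0'\ge S_0.\tag{11}$$
If $s=0$, take $s'=0$. Assume now that $s>0$, and put $s_0=s\alpha/\alpha'\le rs$.

*Equating the two ratios.* For a weight function $f$ on $(\alpha,\infty)$, the ratio $\int e^{su}f/\int e^{-su}f$ is the mean of the increasing function $e^{2su}$ under the density proportional to $e^{-su}f$. Multiplying $f$ by a nondecreasing factor can only raise this mean, and multiplying by a nonincreasing factor can only lower it.

At $s'=s_0$ we have $s'\varphi(u)\le su$ for $u\ge\alpha$. Hence
$$\frac{S'_+}{S'_-}\le\frac{\int_\alpha^\infty e^{su}gJ}{\int_\alpha^\infty e^{-su}gJ}\le\frac{S_+}{S_-}.$$
At $s'=rs$, a linear substitution in the definition of $\beta(\pm rs,rN,\alpha')$ gives
$$\frac{S'_+}{S'_-}=\frac{\int_\alpha^\infty e^{su}gk}{\int_\alpha^\infty e^{-su}gk},\qquad k(u)=\mathbf 1[u\ge r\alpha']\,\frac{\cosh^Nu}{\cosh^{rN}(u/r)},$$
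where we used $r\alpha'\ge\alpha$. The function $k$ is nondecreasing, because $\tanh u\ge\tanh(u/r)$. So this ratio is at least $S_+/S_-$. By continuity, some $s'\in[s_0,rs]$ satisfies the equality in (11). Fix this $s'$.

*The middle part.* For $u\le\alpha$ we have $s'\varphi(u)\ge s_0\varphi(u)\ge su$ and $J\ge1$. Thus $S_0'\ge S_0$.

*The tails.* If $s'=rs$, then $s'\varphi(u)\ge su$ for all $u$, so $S'_-\le S_-$ and (11) holds.

Otherwise there is a $u^*\ge\alpha$ with $s'\varphi(u^*)=su^*$. Call this common value $v^*$. Since $\varphi$ increases and $\varphi(u)/u$ decreases, $s'\varphi(u)$ lies between $su$ and $v^*$ for every $u$. The convex function $F(v)=e^v+e^{2v^*-v}$ has its minimum at $v^*$, so $F(s'\varphi(u))\le F(su)$. Integrating over $(\alpha,\infty)$, where $gJ\le g$, gives
$$S'_++e^{2v^*}S'_-\le S_++e^{2v^*}S_-.$$
Hence the common ratio in (11) is at most 1. □

### B. Proof of Lemma 2

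Write $\beta_0=\beta(s,N,\alpha)$ and $\beta_\pm=\beta(s\pm1,N-1,\alpha)$. By (1) and (2), $\beta_+=\beta_0-qw(s)$ and $\beta_-=\beta_0+pw(s)$.

For $z=1$ the right side of the lemma equals $\beta_+$. The claim follows because $\tilde\alpha\ge\alpha$ and $\beta$ decreases in its last argument.

For $z=-1$ the right side equals
$$\beta_0+\frac{qp'}{q'}w(s)=(1-\kappa)\beta_0+\kappa\beta_-,\qquad\kappa=\frac{qp'}{pq'}=e^{-2(\alpha-\alpha')}.$$
Let $a=(N+s)/2\ge\mu$, and let $U$ be the variable that defines $\beta_0$. Let $Y$ be an independent exponential variable of rate $2(a-1)$. Then $e^{-2Y}$ has the $\mathrm{Beta}(a-1,1)$ law, so $G_ae^{-2Y}$ has the law of $G_{a-1}$. Hence $U-Y$ has the law that defines $\beta(s-1,N-1,\cdot)$.

Put $\Delta=(\alpha-\alpha')/(a-1)$, so that $\Pr[Y>\Delta]=\kappa$. When $Y\le\Delta$, the event $U-Y<-\alpha-\Delta$ implies $U<-\alpha$. Given $Y>\Delta$, the variable $Y-\Delta$ has the law of $Y$. Therefore
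$$\beta(s-1,N-1,\alpha+\Delta)\le(1-\kappa)\beta_0+\kappa\beta_-.$$

It remains to check that $\tilde\alpha\ge\alpha+\Delta$. The function $\ln\ell$ is concave, since the inequality $\ell\ell''\le(\ell')^2$ reads $\ln\cosh u\le\sinh^2u$. Thus
$$\ln\ell(\alpha+\Delta)-\ln\ell(\alpha)\le\frac{\ln\ell(\alpha)-\ln\ell(\alpha')}{a-1}\le\frac{\ln r}{\mu-1}=\ln\ell(\tilde\alpha)-\ln\ell(\alpha).\qquad\square$$

### C. Proof of Lemma 3

The lemma is a comparison of experiments in the sense of Blackwell (1953). In this proof $p$ and $q$ belong to $\alpha'$.

Call a function $f$ *$n$-realizable* if some randomized test, shown $n$ independent tosses of a coin with heads probability $\theta$, accepts with probability $f(\theta)$ for both $\theta=q$ and $\theta=p$. Mixtures of $n$-realizable functions are $n$-realizable.

**Claim.** *If $a,b>0$ and $n\ge a+b+1$ is an integer, then $\theta\mapsto I_\theta(a,b)$ is $n$-realizable.*

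If $a,b>1$, spend one toss according to (1) and use induction on $n$. Otherwise, by the symmetry $I_\theta(a,b)=1-I_{1-\theta}(b,a)$, we may assume $b\le1$. Write $a=k+\nu$ with $k=\lfloor a\rfloor$. Then $n\ge k+2$, and
$$I_\theta(a,b)=\theta^k\cdot\theta^\nu G(\theta),\qquad G(\theta)=\frac1{\mathrm B(a,b)}\int_0^1v^{a-1}(1-\theta v)^{b-1}\,dv.$$
The factor $\theta^k$ is obtained by requiring $k$ heads. We show that $\theta^\nu G(\theta)$ is 2-realizable.

If $b=1$, then $G=1$. If $b<1$, comparing power series gives $(1-\theta v)^{b-1}=E[(1-\theta vW)^{-1}]$ for $W\sim\mathrm{Beta}(1-b,b)$. In both cases, since $G(1)=1$, the function $G$ is a mixture of the functions
$$L(\theta)=\frac{1-\zeta}{1-\theta\zeta},\qquad0\le\zeta<1.$$
So it is enough to treat $f(\theta)=\theta^\nu L(\theta)$. The case $f\equiv1$ is trivial. Otherwise, using $\theta\le\theta^\nu\le1-\nu(1-\theta)$,
$$0\le\theta(1-\theta)\frac{f'}f=\nu(1-\theta)+\theta(1-L)\le(1-\theta^\nu)+\theta^\nu(1-L)=1-f.$$
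Thus the derivative of $\ln\frac f{1-f}$ with respect to $\ln\frac\theta{1-\theta}$ lies in $[0,1]$. Consequently $f(q)\le f(p)$, and
$$\frac{f(p)}{f(q)}\cdot\frac{1-f(q)}{1-f(p)}\le\frac{p^2}{q^2}.$$
Both factors are at least 1, so each is at most $p^2/q^2$. Also $f(p)-f(q)\le p-q$, because the increase of the logistic function over an interval of given length is largest when the interval is centered at 0.

These three bounds, together with $f(q)\le f(p)$, place $(f(q),f(p))$ in the quadrilateral with vertices
$$(0,0),\qquad(q^2,p^2),\qquad(1-p^2,1-q^2),\qquad(1,1).$$
The vertices are realized by the two-toss tests that accept never, on two heads, on at least one head, and always. This proves the claim.

We now prove the lemma. By (3) and the piecewise linearity of $\Phi_{N-1}$, in both cases $(A,B)$ is a mixture of $(0,1)$, $(1,0)$ and pairs $(\beta(v,N,\alpha),\beta(-v,N,\alpha))$. The first two are the error pairs of constant tests. By Lemma 1, each of the others is at least $(I_q(a,b),1-I_p(a,b))$ in both coordinates, for some $a,b>0$ with $a+b=rN$. By the claim, there is therefore an $n$-realizable $f$ with $f(q)\le A$ and $1-f(p)\le B$.

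Count heads as $-1$ and tails as $+1$. Consider the test that accepts when the sum of $s'$, the $n$ tosses and $V$ is negative. This is a randomized likelihood ratio test of $q$ against $p$. Under $q$ it accepts with probability $\Phi_n(s',\alpha')=A$, and under $p$ it rejects with probability $\Phi_n(-s',\alpha')$. By the Neyman–Pearson lemma, $\Phi_n(-s',\alpha')\le1-f(p)\le B$. □

### D. Proof of Lemma 4

As functions of $u>0$, both $2\beta(0,N,u)$ and $2Q(v\ell(u))$ are tails of probability distributions. Their densities are proportional to $e^{-N\ell}$ and $e^{-v\ell}\sqrt{(1-e^{-2\ell})/\ell}$ respectively, where $\ell=\ell(u)$.

Consider the square of the ratio of the second expression to the first. For $v=N$ it is $(1-e^{-2\ell})/\ell$, which decreases in $u$. For $v=N-\frac12$ it is $2\sinh(\ell)/\ell$, which increases in $u$. A monotone density ratio orders the tails, and the two inequalities follow. □

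### E. Proof of Theorem 7

Put $u_t=c/\ell_t$, so that $36\le u_1\le u_2\le\cdots$. We must show that $\sum_{t\le T}1/u_t\le1+O(u_1^{-1/2})$.

Let $\tau_t$ be the horizon after call $t$ has been processed. In Phase I put $\lambda=N/\tau$. Since $P'\ge rP$ there, $\lambda$ lies in $(0,1)$ and never increases during the whole run.

*Calls with a small horizon.* If $\tau_T<u_1$, then (8) and (9) give $T\le u_1+8$, and we are done. Otherwise let $t_0$ be the first call with $\tau_{t_0}\ge u_1$, and let $\lambda_0$ be the value of $\lambda$ after it. We have $t_0\le(1-\lambda_0)u_1+10$. This is trivial if $t_0=1$. In Phase I it follows from (8) for call $t_0-1$, and in Phase II it follows from (10). Hence
$$\sum_{t\le t_0}\frac1{u_t}\le1-\lambda_0+\frac{10}{u_1}.\tag{12}$$

*Later calls in Phase I.* Here $\tau\ge36$, so (6) gives $\mu-1>\tau/36\ge1$. Thus $C<36$ and $\xi\le\rho$, where $\rho=r-1$. If $h_t$ is used, then by (7) $\lambda$ decreases by $(1-C\xi)/\tau_{t-1}\ge(1-36\rho)/\tau_t$. If it is discarded, then $\rho\ge\xi>1/72$. Since $\rho/\tau_t=1/\tau_{t-1}-1/\tau_t$, in both cases
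$$\frac1{\tau_t}\le(\text{decrease of }\lambda)+72\Big(\frac1{\tau_{t-1}}-\frac1{\tau_t}\Big).$$

*Later calls in Phase II.* Let $\tau^{(j)}$ be the horizon of epoch $j$. Since $\tau^{(j+1)}-\tau^{(j)}\ge18+j$, we have $\tau^{(j)}\ge j^2/2$. If the epoch fails on its $k$th call, the first inequality in (10) shows that $k/\tau^{(j)}$ is at most the decrease of $\lambda$ plus $4/\tau^{(j)}$. An epoch that has not failed by call $T$ has made at most $\lambda\tau^{(j)}+2$ calls.

Adding the contributions of both phases,
$$\sum_{t_0<t\le T}\frac1{\tau_t}\le\lambda_0+\frac{72}{u_1}+\sum_{j\ge0}\frac4{\max(u_1,j^2/2)}=\lambda_0+O(u_1^{-1/2}).\tag{13}$$

*Comparing $\tau_t$ with $u_t$.* Since $\gamma_i\ge\delta_t$ for $i\le t$, we have $\sigma_t<u_t+2$. If $j$ epochs have failed up to and including call $t$, then $\tau_t\le\sigma_t+16+j$. For $j\ge1$ we also have $\sigma_t>\tau^{(j-1)}\ge(j-1)^2/2$. So $\tau_t\le u_t+O(\sqrt{u_t})$, and
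$$\frac1{u_t}\le\frac{1+O(u_1^{-1/2})}{\tau_t}.$$
Together with (12) and (13), this proves the theorem. □

## References

Alon, N., Gonen, A., Hazan, E., & Moran, S. (2021). Boosting simple learners. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics, 24:2*, 265–272.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation, 121:2*, 256–285.

Freund, Y. (2001). An adaptive version of the boost by majority algorithm. *Machine Learning, 43:3*, 293–318.

Freund, Y. (2009). A more robust boosting algorithm. arXiv:0905.2138.

Freund, Y., & Opper, M. (2002). Drifting games and Brownian motion. *Journal of Computer and System Sciences, 64:1*, 113–132.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55:1*, 119–139.

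Long, P. M., & Servedio, R. A. (2008). Adaptive martingale boosting. In *Advances in Neural Information Processing Systems 21* (pp. 977–984).

Luo, H., & Schapire, R. E. (2014). A drifting-games analysis for online learning and applications to boosting. In *Advances in Neural Information Processing Systems 27*.

Prairie, A., & Tan, L.-Y. (2026). Boosting with list-decodable codes. arXiv:2607.05791.

Schapire, R. E. (2001). Drifting games. *Machine Learning, 43:3*, 265–291.

Schapire, R. E., & Freund, Y. (2012). *Boosting: Foundations and Algorithms*. MIT Press.

Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Annals of Mathematical Statistics, 30:4*, 1121–1130.

Wang, Z., & Kohn, R. V. (2022). A new approach to drifting games, based on asymptotically optimal potentials. arXiv:2207.11405.
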